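# The Optimal Memory of Weakly Driven Memristive, LRC and Hybrid Reservoirs with Noisy Readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electronic reservoirs can be made very large, but this helps only if their memory grows with their size. We determine how fast it can grow for circuits of volatile memristors, resistors and LRC resonators whose $N$ outputs are read linearly with fixed noise. We assume that the memristors do not saturate and that the input is a bounded, nondegenerate function of a reversible, exponentially mixing Markov process. Below an explicit drive threshold and at small error tolerance, the largest total $n$th-order memory of a memristor network is of order $(\ln N)^n$, over all graphs, biases and time constants. In the limit of large size and weak drive we find the optimal memory function exactly, at every order. Disconnected random ladders of $2n$ memristors with widely spread time constants attain it. The same law holds for weakly driven hybrid reservoirs of fixed depth at least $2n-1$ and quality factor at most $Q$, with delays stretched by $\pi/(2\arcsin(1/2Q))$. An LRC bank needs $Q\gtrsim N/\ln N$ to have extensive memory. For inputs with bounded jump rate, we also exclude extensive linear memory beyond weak drive, in networks of identical memristors with bounded sources and uniformly positive differential resistance.

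## I. Introduction

A reservoir computer feeds a signal to a fixed dynamical system and trains a linear readout of its state. Its abilities are commonly measured by how well the readout recalls past inputs and their products (Jaeger, 2002; Dambre et al., 2012). Well-designed linear systems have a memory proportional to their dimension (White et al., 2004; Hermans and Schrauwen, 2010). Much of the interest in memristor networks comes from the hope of similar scaling in a nonlinear medium.

Sheldon, Kolchinsky and Caravelli (2020) introduced the total $n$th-order memory to test this hope. In their simulations it was extensive for banks of LRC circuits at first order, and for LRC–memristor hybrids at second order. A memristor lattice, however, did little better than a single pair of devices. They named three ways to diversify such a network: its device parameters, its source amplitudes and its graph. This leaves open whether some other choice would scale well, what the best choice is, and which property of the resonators makes the difference.

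We answer these questions for weakly driven, non-saturating circuits with noisy readout and a bounded reversible Markov input. No choice makes such a memristor network extensive. As the drive decreases, the best memory function at every order is given by one formula, eqn. (4), in terms of the input spectrum. For hybrids of fixed and sufficient depth the formula is the same, and the hardware enters through a single time scale,
$$\frac{\ln N}{2\arcsin(1/2Q)} .$$
Here $Q$ is the largest quality factor available. Memristor networks correspond to $Q=1/2$.

The closest earlier results concern linear systems. McWhirter and Pike (1978) found the noise-limited resolution of Laplace inversion by diagonalizing it with the Mellin transform; see also Epstein and Schotland (2008). Their exponent underlies our linear case with real poles, and our delay filters use their idea. Ran-Milo et al. (2024) proved that real diagonal linear models need exponentially large dimension or weights to copy an input. Noise also limits memory in neural and quantum reservoirs (Ganguli et al., 2008; Takasu and Aoyagi, 2025; Baumann et al., 2026). Our upper bound treats nonlinear circuits with feedback and arbitrary time constants, without truncating their Volterra series. To our knowledge, neither this bound nor the matching law for nonlinear memory was known.

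The next section fixes the model. We then state a general bound and apply it to memristor, LRC and hybrid reservoirs. All proofs are in the supplemental material.

## Background

### Reservoir Computing

Throughout, the input is $u(t)=\varphi(X_t)$, where $X$ is a stationary reversible Markov process with a spectral gap. Brackets denote stationary averages. We assume $|u|\le1$ and $\langle u\rangle=0$. We also assume that $u$ is *nondegenerate*: zero lies in the support of its law but is not an atom. This excludes binary inputs, whose square can be recalled without any reservoir. Examples are a symmetrically clipped Ornstein–Uhlenbeck process, and a signal redrawn uniformly from $[-1,1]$ at Poisson times.

The normalized power spectrum $\mu$ is defined by
$$\langle u(0)u(t)\rangle=\langle u^2\rangle\int e^{i\omega t}\mu(d\omega).$$
By reversibility it is a mixture of Lorentzians, so it has a positive density.

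A reservoir has at most $N$ outputs $x_e$, each read with an independent centered error of variance $\sigma^2>0$. Its capacity for a target $z$ is
$$C[z]=1-\frac1{\langle z^2\rangle}\min_{w_0,w}\Big\{\big\langle(z-w_0-w\cdot x)^2\big\rangle+\sigma^2\|w\|_2^2\Big\}.\tag{1}$$
This is also the objective of ridge regression with parameter $\sigma^2$.

### Total Memory and Extensivity

Following Sheldon et al. (2020), the memory function and the total memory of order $n$ are
$$m_n(\tau)=C\big[u(t-\tau_1)\cdots u(t-\tau_n)\big],\qquad \tau^{(n)}_\epsilon=\mathrm{vol}\{\tau\in(0,\infty)^n: m_n(\tau)>1-\epsilon\}.$$
The total memory is extensive if it grows in proportion to $N$. Vectors of delays will always have distinct positive entries, which omits a set of volume zero.

Statements about total memory require $0<\epsilon<\epsilon_n$. The constant $\epsilon_n>0$, given in Lemma 3, depends only on $n$ and the input, and $\epsilon_1=1$. This restriction prevents a constant readout from meeting the tolerance.

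### Circuit Elements and Structure

A *memristor network* is any finite circuit of resistors and memristors, with a voltage source $s_e$ in series with each element. Each source is an affine function of $u(t)$. Memristor $e$ has resistance $R_e(1-\chi_e\eta_e)$, with $0<\chi_e<1$, and obeys
$$\dot\eta_e=-\alpha_e\eta_e+R_eI_e/\beta_e .$$
The positive constants $R_e,\alpha_e,\beta_e$ are arbitrary. We use this equation without barriers at $\eta_e=0,1$, so it describes devices that do not saturate. The state is the one reached from rest in the remote past.

Let $j_e=R_eI_e/(\alpha_e\beta_e)$. Kirchhoff's laws give
$$\dot\eta_e=\alpha_e(j_e-\eta_e),\qquad j=f+K(\eta j),\tag{2}$$
where products of vectors are taken entrywise. The vector $f$ holds the normalized currents at $\eta=0$, and $K$ is a constant matrix. For identical memristors, $K=\chi\Omega$ and $f=\Omega s/(\alpha\beta)$, with $\Omega$ the projector on the cycle space (Caravelli et al., 2017).

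Let $F_e$ be the sum of the absolute values of the coefficients of the affine function $f_e$, including its constant term. Let $\kappa_\infty$ be the largest absolute row sum of $K$, and $\kappa_2$ the largest Euclidean norm of a column. The network has *drive at most $\delta$* if
$$\|F\|_p\le1\quad\text{and}\quad4\kappa_p\|F\|_p\le\delta\qquad\text{for }p=2\text{ or }p=\infty.\tag{3}$$
We will need $\delta<1$. This threshold has a physical meaning. A single device under a constant source has an equilibrium only if $\eta(1-\chi\eta)=f$ is solvable, that is, only if $4\chi f\le1$.

An *LRC circuit* obeys $l\ddot q+r\dot q+q/c=s$. Its outputs are the voltages $q/c$ and $\sqrt{l/c}\,\dot q$, and its quality factor is $\sqrt{l/c}/r$. For $Q\ge1/2$ we write
$$\theta_Q=\arcsin\frac1{2Q}.$$

A *hybrid reservoir* of depth $D$ has at most $D$ layers, each a memristor network or a bank of LRC circuits. Its sources are affine functions of $u$ and of the outputs of earlier layers. For an LRC source, the absolute values of the coefficients sum to at most one. The hybrid has drive at most $\delta$ if every memristor layer satisfies (3).

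## Results

### A General Bound on Memory

Draw $\omega_1,\dots,\omega_n$ independently from the input spectrum $\mu$. For $0=T_0<T_1<\dots<T_n$, define
$$\Phi_n(T)=\Pr\Big[\sum_{k=1}^n(T_k-T_{k-1})\,|\omega_k+\dots+\omega_n|\le1\Big],\tag{4}$$
and extend $\Phi_n$ symmetrically to other orderings. The volume
$$V_n(\epsilon)=\mathrm{vol}\{T\in(0,\infty)^n:\Phi_n(T)>1-\epsilon\}$$
is positive and finite.

We measure the size of a reservoir output by a norm adapted to complex time. Fix $0<\theta<\pi/2$ and let
$$L_\alpha x(t)=\int_0^\infty\alpha e^{-\alpha r}x(t-r)\,dr .$$
A *monomial* is an expression built from $1$ and $u$ by finitely many products and filters $L_\alpha$ with $|\arg\alpha|<\pi/2-\theta$. Its *weight* is the product of $\sec(\theta+|\arg\alpha|)$ over its filters. Define $\|x\|_\theta$ as the infimum of $\sum_i|a_i|\,\mathrm{weight}(y_i)$ over countable expansions $x=\sum_ia_iy_i$ in monomials.

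**General Memory Bound.** *Let $S\ge\max\{3,\ \sigma^{-2}\sum_e\|x_e\|_\theta^2\}$ and $\Lambda=(\ln S)/(2\theta)$.*

*(a) Along any sequence of reservoirs and delays with $S\to\infty$ and $\tau/\Lambda\to T$, we have $\limsup m_n(\tau)\le\Phi_n(T)$.*

*(b) For $\epsilon<\epsilon_n$ there is a constant $C$, depending only on $n$, $\epsilon$ and the input, such that $m_n(\tau)\le1-\epsilon$ whenever $\max_k\tau_k\ge C\Lambda$.*

The proof shows that the correlation between a readout and a product of past inputs is analytic in the gaps between the delays. Noise limits the size of this function, and therefore how quickly it can oscillate. At long delays the readout is blind to every combination of frequencies outside the set in (4).

### Memristor Reservoirs

From here on, $\sigma$ and $n$ are fixed. Write $m_n^*$ and $\tau_\epsilon^{(n)*}$ for the suprema of $m_n$ and $\tau^{(n)}_\epsilon$ over a class of reservoirs with at most $N$ outputs.

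**Memory of Memristor Networks.** *Let $0<\delta<1$, $\theta=\arccos\delta$ and $\epsilon<\epsilon_n$. Over all memristor networks with drive at most $\delta$, as $N\to\infty$,*
$$\Phi_n(\pi T)-o(1)\ \le\ m_n^*(T\ln N)\ \le\ \Phi_n(2\theta T)+o(1),\tag{5}$$
$$\frac{V_n(\epsilon)}{\pi^n}-o(1)\ \le\ \frac{\tau_\epsilon^{(n)*}}{(\ln N)^n}\ \le\ \frac{V_n(\epsilon)}{(2\theta)^n}+o(1).\tag{6}$$
*The upper and lower bounds coincide as $\delta\to0$.*

The graph, the time constants and the number of unobserved devices are unrestricted. The result also covers the feasibility condition $\|s\|_2\le(1-\chi)^2\alpha\beta/\chi$ of Sheldon et al. (2020) when $\chi\ge0.6$. Imposed for all $|u|\le1$, that condition gives $\|F\|_2\le\sqrt2(1-\chi)^2/\chi$. Since $\kappa_2\le\chi$, the drive is at most $4\sqrt2(1-\chi)^2$. At their value $\chi=0.8$, the delay scales on the two sides of (5) differ by about 17%.

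The lower bounds come from a simple passive circuit. A *random ladder* is a row of $2n$ meshes with the following parts.

- Each mesh contains one memristor with $R=1$, $\alpha\beta=1$ and a common $\chi$.
- Mesh $i$ has the source $a[b_i+v_i(1+u)]$. For $i<2n$ it shares a resistor $r_i$ with mesh $i+1$.
- Mesh $2k-1$ has decay rate $\lambda_k$, and the even meshes have rate one.

The $b_i,v_i,r_i$ are uniform on $[0,1]$, the $\ln\lambda_k$ are standard Cauchy, and all are independent. Only the first memristor is read.

**Optimality of Random Ladders.** *Let $1/(100\ln N)\le a\le1/100$. A reservoir of $\lfloor N/4n\rfloor$ independent random ladders never saturates and has drive at most $12a$. It satisfies the lower bounds in (5) and (6) in probability. If $a\to0$, then in probability*
$$m_n(T\ln N)\to\Phi_n(\pi T),\qquad \tau^{(n)}_\epsilon/(\ln N)^n\to V_n(\epsilon)/\pi^n .$$

The ladders are chosen without knowledge of the delays or the input spectrum. In this limit, no large connected network improves on them at leading order.

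Formula (4) can be read from the construction. Delaying a signal of frequency $\omega$ by a time $d$ requires readout weights of total size about $e^{\pi|\omega|d/2}$, and $N$ noisy outputs support a total of about $\sqrt N$. The ladder delays the oldest input, multiplies it by the next, delays the product, and continues. During the $k$th gap it carries the frequency $\omega_k+\dots+\omega_n$.

For linear memory, let $[-W_\epsilon,W_\epsilon]$ contain a fraction $1-\epsilon$ of the input power. The weak-drive optimum is then
$$\tau^{(1)}_\epsilon\sim\frac{\ln N}{\pi W_\epsilon}.$$
At leading order, each further Nyquist interval $\pi/W_\epsilon$ of memory multiplies the required size by $e^{\pi^2}\approx1.9\times10^4$.

### LRC and Hybrid Deep Reservoirs

A *random chain* alternates $n$ LRC circuits of quality factor $Q$ with $n-1$ single memristors. Let $y_k$ be the capacitor voltage of the $k$th LRC circuit, whose natural frequency is $\lambda_k$. Circuit $n$ is driven by $u$. For $k<n$, memristor $k$ has $R=\alpha=\beta=1$ and the source
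$$a\big[b_k+v_k(1+u)+r_k(1+y_{k+1}/4Q^2)\big],$$
and its state drives circuit $k$. The parameters are drawn as for the ladder, and only $y_1$ is read.

**Memory of Hybrid Reservoirs.** *Fix $Q>1/2$, $D\ge2n-1$, $0<\theta<\theta_Q$, and*
$$0<\delta\le\cos\theta\,\big[\tfrac12\sin^2(\theta_Q-\theta)\big]^{D-1}.$$
*Over all hybrids of depth $D$, quality factors at most $Q$ and drive at most $\delta$, the bounds (5) and (6) hold with $\pi$ replaced by $2\theta_Q$. With the same replacement, the statement about random ladders holds for random chains, whose drive is at most $20a$.*

Resonators of fixed quality therefore stretch the optimal memory function by the same factor at every order. For large $Q$, the recallable delays are of order $Q\ln N$. At second order the optimal chain is LRC → memristor → LRC, which joins the two architectures studied by Sheldon et al. (2020).

Part (b) of the general bound also allows $Q$ to grow with $N$.

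**The Cost of Extensivity.** *For $0<\epsilon<1$ and $N\ge4$, every LRC bank with quality factors at most $Q$ has $\tau^{(1)}_\epsilon\le CQ\ln(NQ)$. The constant depends only on $\epsilon$, $\sigma$ and the input. In particular, extensive linear memory requires $Q\gtrsim N/\ln N$.*

The largest quality factor in the bank of Sheldon et al. is proportional to $N$. Up to a logarithm, this feature of their design is necessary.

### Stronger Driving

A sublinear bound survives without (3). The steady-state voltage of a memristor is proportional to $\eta(1-\chi\eta)$, so its differential resistance is positive when $\chi\eta<1/2$.

**Memory Beyond Weak Drive.** *Let $X$ be a jump process with bounded rate, and fix $0<h<1/2$ and $\epsilon<\epsilon_n$. Consider a network of identical memristors in which $0\le\chi\eta_e\le1/2-h$ along every solution from rest with $|u|\le1$. Then $m_n(\tau)\le1-\epsilon$ whenever*
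$$\max_k\tau_k\ge C(1+\|F\|_2)\ln(2+\|F\|_2),$$
*where $C$ depends only on $n,\epsilon,\sigma,h$ and the input. If the normalized sources $s_e/(\alpha\beta)$ of $N$ such memristors are uniformly bounded, then $\tau_\epsilon^{(1)}=O(\sqrt N\ln N)$.*

## Discussion

In the regime studied here, the poor scaling of memristor networks cannot be repaired by a better graph or by more varied devices. Size enters the delay scale only through the logarithm of a signal-to-noise ratio, whereas a large quality factor enters linearly. For weakly driven hybrids at large $Q$, doubling $Q$ is worth about as much as squaring the number of outputs.

These results have limits. The exact laws are asymptotic in $\ln N$, and the optimal circuits use a very wide range of time constants. At finite drive the constant is determined only within the interval in (5). The simulations of Sheldon et al. use unbounded smoothed noise and reach the device barriers, so our theorems do not apply to them literally.

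Other ways to avoid the logarithmic bound must leave our hypotheses. They include saturation, strong drive, growing depth and nonlinear readout.

## Supplemental Material

Below, $C$ and $c$ denote positive constants that may change from line to line. For a random variable, $\|Y\|=\langle|Y|^2\rangle^{1/2}$. Fourier transforms use the kernel $e^{-i\omega t}$. Delays are ordered, with gaps $d_k=\tau_k-\tau_{k-1}$ and $\tau_0=0$. We write $\bar\omega_k=\omega_k+\dots+\omega_n$, and $\mathcal B_T$ for the set of frequencies in (4). We also put $\vartheta=\pi/2-\theta_Q$.

### I. Norms of Circuit Outputs

To obtain (2), give resistors $\chi_e=0$, and let $\Omega$ be the orthogonal projector on $R^{1/2}$ times the cycle space. Kirchhoff's laws read
$$R^{1/2}I=\Omega\big(R^{-1/2}s+\chi\eta R^{1/2}I\big).$$
Keeping the memristor rows and rescaling them gives (2).

The norm $\|\cdot\|_\theta$ is countably subadditive. Directly from its definition,
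$$|x|\le\|x\|_\theta,\qquad\|xy\|_\theta\le\|x\|_\theta\|y\|_\theta,\qquad\|L_\alpha x\|_\theta\le\sec(\theta+|\arg\alpha|)\|x\|_\theta .$$
The next proof is a majorant argument of the usual kind for Volterra series (Boyd et al., 1984).

**Lemma 1.** *Assume (3), $\|f_e\|_\theta\le AF_e$ and $A\delta\le\cos\theta$. Then $\|\eta_e\|_\theta\le2A\|F\|_p\sec\theta$.*

*Proof.* Let $L=\mathrm{diag}(L_{\alpha_e})$, and set
$$j^{(1)}=f,\qquad j^{(m)}=K\sum_{i=1}^{m-1}j^{(i)}Lj^{(m-i)}.$$
For nonnegative vectors, $\||K|(yy')\|_p\le\kappa_p\|y\|_p\|y'\|_p$, where $|K|$ is the entrywise absolute value. For $p=2$ this follows by summing over columns and applying Cauchy–Schwarz. Hence the $\ell^p$ norm $J_m$ of $(\|j_e^{(m)}\|_\theta)_e$ satisfies
$$J_m\le\kappa_p\sec\theta\sum_{i=1}^{m-1}J_iJ_{m-i}.$$
By induction, $J_m\le A\|F\|_p\,\mathrm{Cat}_{m-1}4^{1-m}$, with $\mathrm{Cat}_m$ the Catalan numbers. Since $\sum_{m\ge0}\mathrm{Cat}_m4^{-m}=2$, the series $j=\sum_m j^{(m)}$ converges. Then $\eta=Lj$ solves (2) and has the stated bound.

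Replacing $f$ by $f\mathbf 1_{t\ge t_0}$ gives a solution at rest at $t_0$. It is unique, because $\kappa_p\|\eta\|_p\le1/2$ makes $j$ locally Lipschitz in $\eta$. By dominated convergence it tends to the solution above as $t_0\to-\infty$. ∎

The same argument works with the supremum norm in place of $\|\cdot\|_\theta$ and with $\theta=0$, including for complex $f$ and $K$. The series then converges uniformly, so it preserves holomorphic dependence on parameters.

Now take an LRC circuit with natural frequency $\omega_0=(lc)^{-1/2}$ and quality factor at most $Q$. Its poles $-\alpha,-\alpha'$ satisfy $|\arg\alpha|,|\arg\alpha'|\le\vartheta$, and we may take $|\alpha|\le\omega_0$. Its outputs are
$$L_\alpha L_{\alpha'}s\qquad\text{and}\qquad(\alpha/\omega_0)(L_{\alpha'}s-L_\alpha L_{\alpha'}s).$$
Both have norm at most $2g^2\|s\|_\theta$, where $g=1/\sin(\theta_Q-\theta)\ge\sec\theta$. Lemma 1 and induction over layers give
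$$\|x_e\|_\theta\le\begin{cases}2/\delta&\text{for a memristor network with }\theta=\arccos\delta,\\[2pt](2g^2)^D&\text{for a hybrid with }\delta\le(2g^2)^{1-D}\cos\theta.\end{cases}\tag{7}$$

### II. Correlations at Complex Delays

The Markov semigroup $P_t$ is self-adjoint on $L^2$ of the stationary law. It therefore extends to a holomorphic family of contractions on $\mathrm{Re}\,t>0$. For $t_1\le\dots\le t_m$,
$$\Big\langle\prod_iu(-t_i)\Big\rangle=\big(1,\ \varphi P_{t_2-t_1}\varphi\cdots P_{t_m-t_{m-1}}\varphi\big).\tag{8}$$
Continuing such moments in their time differences is familiar from Euclidean field theory (Osterwalder and Schrader, 1973). We continue the reservoir along with them.

**Lemma 2.** *Let $\|x\|\le1$ and $A\ge\max\{1,\|x\|_\theta\}$. The function*
$$G(d)=\Big\langle x(0)\prod_{k=1}^nu(-d_1-\dots-d_k)\Big\rangle$$
*extends holomorphically to the region where all $|\arg d_k|<\theta$. There,*
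$$|G(d)|\le A^{\max_k|\arg d_k|/\theta}.\tag{9}$$

*Proof.* First let $x$ be any monomial, with $m$ filters. There are a tree on $\{0,\dots,m\}$, with root $0$ and parent map $p$, and integers $a_i\ge0$ such that
$$x(0)=\int\prod_{i=1}^m\Big[\alpha_ie^{-\alpha_i(t_i-t_{p(i)})}\mathbf 1_{t_i>t_{p(i)}}\Big]\prod_{i=0}^mu(-t_i)^{a_i}\,dt_1\cdots dt_m,\qquad t_0=0.$$
Let $\gamma$ be the piecewise linear function with $\gamma(0)=0$, slope $d_k$ on $(k-1,k)$, and slope $1$ on $(n,\infty)$. For positive $d$, substitute $t_i=\gamma(y_i)$ in $G(d)$. The target times become $\gamma(1),\dots,\gamma(n)$. The domain of integration and the order of all the times are now independent of $d$.

Let $d$ be complex. Every increment of $\gamma$ over an interval of positive length has argument in $(-\theta,\theta)$. The moment (8) is thus holomorphic in $d$ and bounded by one. Moreover,
$$|\alpha_i\gamma'|\le\sec(\theta+|\arg\alpha_i|)\,\mathrm{Re}(\alpha_i\gamma'),$$
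so for every $y'\ge0$,
$$\int_{y'}^\infty\big|\alpha_i\gamma'(y)e^{-\alpha_i(\gamma(y)-\gamma(y'))}\big|\,dy\le\sec(\theta+|\arg\alpha_i|).$$
Integrating from the leaves to the root bounds $|G|$ by the weight of the monomial. The integrand has an integrable exponential majorant on compact sets of $d$, so $G$ is holomorphic.

Summing over monomials gives $|G|\le A$ for the $x$ in the statement. For positive $d$ we also have $|G|\le1$. Write $d_k=e^{a_k+ib_k}$ and $b=\max_k|b_k|>0$. The function $\zeta\mapsto G\big((e^{a_k+\zeta b_k/b})_k\big)$ is bounded by $A$ on $0\le\mathrm{Im}\,\zeta<\theta$, and by one on the real axis. Hadamard's three-lines theorem at $\zeta=ib$ gives (9). ∎

### III. Consequences of Mixing

For a finite complex measure $\psi$ on $\mathbb R^n$, put
$$z_\psi=\int\prod_{k=1}^nu(-\tau_k-t_k)\,\psi(dt).$$
The target $z=\prod_ku(-\tau_k)$ corresponds to the unit mass at the origin.

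**Lemma 3.** *(a) Let $Y,Y'$ be products of at most $2n$ input values each. If every time in $Y$ is at distance at least $r$ from every time in $Y'$, then $|\mathrm{Cov}(Y,Y')|\le Ce^{-cr}$.*

*(b) As all gaps tend to infinity, $\|z_\psi\|^2\to\langle u^2\rangle^n\int|\hat\psi|^2\,d\mu^{\otimes n}$.*

*(c) There are $c_n,\epsilon_n>0$, with $\epsilon_1=1$, such that every product $Y$ of between $1$ and $n$ input values satisfies $\langle Y^2\rangle\ge c_n$ and $\langle Y\rangle^2\le(1-\epsilon_n)\langle Y^2\rangle$.*

*Proof.* (a) Sort all the times and split them into maximal runs that belong to the same product. Write $\langle YY'\rangle$, $\langle Y\rangle$ and $\langle Y'\rangle$ as in (8). Replace each $P_t$ that links two runs by the projection on constants. By the spectral gap, each replacement costs at most $e^{-cr}$. Both $\langle YY'\rangle$ and $\langle Y\rangle\langle Y'\rangle$ become the product of the averages of the runs.

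(b) Expand the square. By (a), the integrand tends to $\prod_k\langle u(t_k)u(t'_k)\rangle$. Dominated convergence gives the claim.

(c) Choose $b\in(0,1)$ with $\Pr(|u|<b)\le1/(2n)$. Then $\langle Y^2\rangle\ge c_n:=b^{2n}/2$. Let $p=\Pr(|u|<\sqrt{c_n}/4)$, which is positive. Splitting according to whether the first factor of $Y$ is this small gives
$$|\langle Y\rangle|\le p\sqrt{c_n}/4+\sqrt{1-p}\,\|Y\|\le(1-p/4)\|Y\|.$$
Thus $\epsilon_n=p/4$ works. For $n=1$ we have $\langle Y\rangle=0$. ∎

### IV. Proof of the General Memory Bound

Let $\hat z=w_0+w\cdot x$ be the minimizer in (1). The normal equations give
$$\langle\hat zz\rangle=\|\hat z\|^2+\sigma^2\|w\|_2^2=m_n\|z\|^2\le1.\tag{10}$$
Hence $\|w\cdot x\|_\theta\le\sqrt S$ and $|w_0|\le1+\sqrt S$. Lemma 2 applies to $\hat z$ with $A=3\sqrt S$. From now on $G$ denotes the correlation function of $\hat z$.

*Proof of (a).* Set
$$\tilde G(t)=\Big\langle\hat z\prod_ku(-\tau_k-t_k)\Big\rangle,$$
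so that $|\tilde G|\le1$ on $\mathbb R^n$. This is $G$ evaluated at the gaps $d_k+t_k-t_{k-1}$, with $t_0=0$, whenever these are positive.

Since $\theta\Lambda\to\infty$, the function $\tilde G$ eventually extends holomorphically to any given ball in $\mathbb C^n$. Also $(\ln A)/\theta\sim\Lambda$. By (9) and Montel's theorem, every subsequence has a further subsequence converging to an entire function $\tilde G_\infty$ with
$$|\tilde G_\infty(t)|\le\exp\max_k\frac{|\mathrm{Im}(t_k-t_{k-1})|}{T_k-T_{k-1}}.$$
Because $\omega\cdot t=\sum_k\bar\omega_k(t_k-t_{k-1})$, the exponent equals $\sup_{\omega\in\mathcal B_T}\omega\cdot\mathrm{Im}\,t$. The set $\mathcal B_T$ is compact, convex and symmetric. By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1), an entire function with this bound is the Fourier transform of a distribution supported in $\mathcal B_T$.

Take $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^n\setminus\mathcal B_T)$. Then $\int\psi\,\tilde G_\infty=0$, so dominated convergence gives $\langle\hat zz_\psi\rangle\to0$. By (10),
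$$m_n\|z\|^2=\langle\hat z(z-z_\psi)\rangle+o(1)\le\sqrt{m_n}\,\|z\|\,\|z-z_\psi\|+o(1).$$
Lemma 3(b) now gives $\limsup m_n\le\int|1-\hat\psi|^2d\mu^{\otimes n}$. Let $\hat\psi\ge0$ increase to the indicator of the complement of $\mathcal B_T$. The right side tends to $\Phi_n(T)$. ∎

For (b) we isolate a step that is used again in Section VII. Let $e_k$ be the $k$th unit vector.

**Lemma 4.** *Suppose that, along a sequence of reservoirs and delays, $d_k\to\infty$ and $G(d+re_k)-G(d)\to0$ for every $r>0$. Then $\limsup m_n\le1-\epsilon_n$.*

*Proof.* Write $z=YY'$, where $Y'$ contains the factors with index at least $k$. Let $Y'_r$ be $Y'$ shifted into the past by $r$, and let $\bar Y'=R^{-1}\int_0^RY'_r\,dr$. By Lemma 3(a),
$$|\mathrm{Cov}(Y'_r,Y'_{r'})|\le C\sum_{i,j}e^{-c|r-r'+\tau_i-\tau_j|}.$$
Thus $\|\bar Y'-\langle Y'\rangle\|\le CR^{-1/2}$, uniformly in the delays. For fixed $R$, the hypothesis and (10) give
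$$m_n\|z\|^2=\langle\hat zY\bar Y'\rangle+o(1)\le\sqrt{m_n}\,\|z\|\big(\|Y\|\,|\langle Y'\rangle|+CR^{-1/2}\big)+o(1).$$
By Lemma 3(a), $\|z\|^2=\|Y\|^2\|Y'\|^2+o(1)$. Apply Lemma 3(c) and let $R\to\infty$. ∎

*Proof of (b).* If no such constant exists, there is a sequence with $m_n>1-\epsilon$ and $d_k/\Lambda\to\infty$ for some fixed $k$. Since $S\ge3$, we have $\theta d_k\to\infty$ and $(\ln A)/\theta\le3\Lambda$. By (9),
$$|G(d+re_k)|\le e^{3\Lambda|\arg(d_k+r)|}\to1,$$
locally uniformly in $r\in\mathbb C$. Every subsequential limit of $G(d+re_k)$ is a bounded entire function of $r$, hence constant. Lemma 4 then contradicts $\epsilon<\epsilon_n$. ∎

*Upper bounds for circuits.* By (7), we may take $S=CN$ for memristor networks and for hybrids. Part (a) gives the upper bound in (5).

Part (b) confines $\{T:m_n(T\ln N)>1-\epsilon\}$ to a fixed box. Since $\mu$ has a positive density, $\Phi_n$ is continuous and strictly decreasing along rays, so its level sets have volume zero. The reverse Fatou lemma gives the upper bound in (6).

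For an LRC bank, take $\theta=\theta_Q/2\ge1/(4Q)$. Then $g\le4Q$, and we may take $S=CNQ^4$. Part (b) gives the Cost of Extensivity.

### V. Delay Filters

Let $H_\lambda$ be the filter with kernel $\lambda\,\mathsf h(\lambda t)$ for $t>0$, where
$$\mathsf h(t)=e^{-t}\quad\text{for ladders},\qquad\mathsf h(t)=e^{-t\cos\vartheta}\,\frac{\sin(t\sin\vartheta)}{\sin\vartheta}\quad\text{for chains}.$$
For ladders $H_\lambda=L_\lambda$, and we put $\theta_Q=\pi/2$. For chains $H_\lambda$ maps the source of an LRC circuit to its capacitor voltage.

**Lemma 5.** *Let $\hat\phi$ be smooth and supported in $[-W,W]$, with $\hat\phi(0)=0$. For $d\ge1$ there is a Schwartz function $\rho_d$ with $\int\rho_d=0$ such that, as $d\to\infty$,*
$$\int(1+x^2)|\rho_d(x)|^2dx\le e^{2\theta_QWd+o(d)},$$
*and the kernel of $\int\rho_d(x)H_{e^x}\,dx$ differs from $\phi(\cdot-d)$ by $o(1)$ in $L^1(\mathbb R)$.*

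*Proof.* Let $k(y)=e^y\mathsf h(e^y)$. Its Fourier transform is $\hat k(\xi)=\int_0^\infty\mathsf h(t)t^{-i\xi}dt$. In the two cases this equals
$$\Gamma(1-i\xi)\qquad\text{and}\qquad\Gamma(1-i\xi)\,\frac{\sin((1-i\xi)\vartheta)}{\sin\vartheta}.$$
We have
$$|\Gamma(1-i\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}\ge e^{-\pi|\xi|},\qquad|\sin((1-i\xi)\vartheta)|^2=\sin^2\vartheta+\sinh^2\vartheta\xi .$$
In both cases, therefore, $|\hat k(\xi)|\ge\frac12e^{-\theta_Q|\xi|}$. The standard estimate for the digamma function gives $|\hat k'/\hat k|=O(\ln(2+|\xi|))$.

Define $\rho_d$ by
$$\hat\rho_d(-\xi)=\hat\phi(\xi/d)\,d^{-i\xi}/\hat k(\xi).$$
This is smooth, vanishes at zero, and is supported in $|\xi|\le Wd$. Plancherel's theorem, applied to it and its derivative, gives the stated bound.

By construction, $\int\rho_d(x)k(x+y)\,dx=d\,\phi(d(y-\ln d))$. Setting $y=\ln t$ shows that the mixed filter has kernel
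$$\frac dt\,\phi\Big(d\ln\frac td\Big)\mathbf 1_{t>0}.$$
At $t=d+r$ this tends to $\phi(r)$, and its $L^1$ norm is exactly $\|\phi\|_1$. Scheffé's lemma gives convergence in $L^1$. ∎

### VI. Proof of the Lower Bounds

Let $\xi\in[0,1]^m$ collect the parameters $b,v,r$ of one ladder or chain, and let $x(\lambda,\xi)$ be its output.

**Step 1: the circuits are admissible.** The mesh equations of a ladder are
$$j_i=s_i+\chi\,j_iL_{\alpha_i}j_i+r_{i-1}(j_{i-1}-j_i)+r_i(j_{i+1}-j_i),\qquad r_0=r_{2n}=0.\tag{11}$$
Let $\mathcal L$ be the path Laplacian with weights $r_i$. Then $f=(1+\mathcal L)^{-1}s$ and $K=\chi(1+\mathcal L)^{-1}$, and $(1+\mathcal L)^{-1}$ is a stochastic matrix. Hence $\|F\|_\infty\le3a$, the drive is at most $12a$, and $|\eta_i|\le6a$.

The matrix $\mathrm{diag}(1-\chi\eta)+\mathcal L$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative. Since $s\ge0$, we get $j\ge0$ and $\eta\ge0$, so neither barrier acts.

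In a chain, the LRC filter has supremum gain at most $\sec^2\vartheta=4Q^2$. By induction along the chain, every memristor source lies in $[0,5a]$ and $0\le\eta\le10a$. The drive is at most $20a$.

Choose a complex neighborhood of the cube on which all parameters have modulus at most $2$ and, for ladders, $\|(1+\mathcal L)^{-1}\|_\infty\le2$. There $4\kappa_\infty\sup|f|\le96a<1$; for chains this again follows by induction. By the remark after Lemma 1, $x(\lambda,\xi)$ is holomorphic and bounded on this neighborhood, uniformly in $\lambda$, $a$ and the input path.

**Step 2: one Taylor coefficient is a cascade.** Define the operator
$$By=uL_1y+yL_1u.$$
We claim that a fixed differential operator $\mathcal D$, evaluated at $\xi=0$, gives $\mathcal Dx=c_aZ_\lambda$. Here $c_a\ge ca^{2n-1}$ is a constant, and
$$Z_\lambda=\begin{cases}H_{\lambda_1}B(1+H_{\lambda_2})\cdots B(1+H_{\lambda_n})u&\text{for ladders},\\[2pt]H_{\lambda_1}L_1BH_{\lambda_2}\cdots L_1BH_{\lambda_n}u&\text{for chains}.\end{cases}\tag{12}$$
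For $n=1$ both expressions mean $H_{\lambda_1}u$.

For ladders, restrict $\xi$ linearly so that $s_1=0$ and $s_i=a\varepsilon_iu_i$ for $i\ge2$. Here $u_i=u$ for even $i$, obtained by taking $v_i=-b_i=\varepsilon_i$, and $u_i=1$ for odd $i$. Let $\mathcal D$ extract the coefficient of $\prod_{i\ge2}\varepsilon_i\prod_{i<2n}r_i$.

For $i\ge2$, let $J_i$ be the coefficient of $\prod_{l\ge i}\varepsilon_l\prod_{i\le l<2n}r_l$ in $j_i$. Then $J_{2n}=au$. To compute $J_i$ for $i<2n$, set all parameters with index below $i$ to zero. At $r_i=0$, mesh $i$ is isolated, and its current $j^0=a\varepsilon_iu_i+O(\varepsilon_i^2)$ depends on no other component of $\xi$. Differentiate (11) in $r_i$ at zero, and take the coefficient of the product of the later parameters. The result $Y$ satisfies
$$Y=J_{i+1}+\chi\big(j^0L_{\alpha_i}Y+YL_{\alpha_i}j^0\big).$$
Its coefficient of $\varepsilon_i$ is
$$J_i=a\chi\big(u_iL_{\alpha_i}J_{i+1}+J_{i+1}L_{\alpha_i}u_i\big).$$
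For $i=1$ we have $j^0=0$, so $Y=J_2$ and $\mathcal Dx=L_{\lambda_1}J_2$. This proves (12), with $c_a=a^{2n-1}\chi^{2n-2}$.

For chains, take $b_k=-v_k-r_k$ and extract the coefficient of $\prod_kv_kr_k$. The quadratic term in the response of a single memristor is $\chi L_1(fL_1f)$. With $f=a(v_ku+r_ky_{k+1}/4Q^2)$, its $v_kr_k$ coefficient is $(a^2\chi/4Q^2)L_1By_{k+1}$. Induction proves (12), with $c_a=(a^2\chi/4Q^2)^{n-1}$.

**Step 3: mixtures of cascades approximate the target.** Let $\Lambda=(\ln N)/(2\theta_Q)$ and $\tau=\Lambda T$. Choose $\phi_1,\dots,\phi_n$ as in Lemma 5, with bandwidths satisfying
$$\sum_k(T_k-T_{k-1})W_k<1.\tag{13}$$
Let $\rho_k$ be the function supplied for $\phi_k$ and $d_k$. Divide by the Cauchy density to define
$$w(\lambda)=\prod_k\pi(1+\ln^2\lambda_k)\,\rho_k(\ln\lambda_k).$$
Write $\mathbb E$ for the average over circuit parameters. Lemma 5 and (13) give $\mathbb E|w|^2\le N^{1-c}$ for large $N$.

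In $\mathbb E[wZ_\lambda]$ the identity terms of (12) vanish, because $\int\rho_k=0$. Each $H_{\lambda_k}$ becomes convolution with $\phi_k(\cdot-d_k)$, up to an operator of norm $o(1)$ on bounded signals. Moving the pure delays onto the inputs gives
$$\mathbb E[wZ_\lambda]=z_\psi+o(1),\tag{14}$$
uniformly in the input path. The finite measure $\psi$ is independent of $N$. The usual rule for cascades (Rugh, 1981) gives its transform:
$$\hat\psi(\omega)=M(\omega)\prod_{k=1}^n\hat\phi_k(\bar\omega_k),\qquad M(\omega)=\prod_{k<n}\Big(\frac1{1+i\omega_k}+\frac1{1+i\bar\omega_{k+1}}\Big).$$
For chains, $M$ has the additional factor $\prod_{k<n}(1+i\bar\omega_k)^{-1}$. In both cases $M$ is bounded and never zero.

These functions $\hat\psi$ vanish outside $\mathcal B_T$, and their span is dense in $L^2(\mathcal B_T,\mu^{\otimes n})$. To see this, let a function be orthogonal to all of them. Multiply its conjugate by $M$ and by the density of $\mu^{\otimes n}$. In the coordinates $\bar\omega$, take any closed box in the interior of $\mathcal B_T$ that avoids the coordinate hyperplanes. The resulting integrable function annihilates all products of one-variable test functions on this box, so it vanishes almost everywhere there. Such boxes cover $\mathcal B_T$ up to a null set.

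For any $\varepsilon>0$, some finite linear combination therefore satisfies
$$\int|1-\hat\psi|^2d\mu^{\otimes n}\le1-\Phi_n(T)+\varepsilon.\tag{15}$$
The corresponding combination of weights still satisfies (14) and $\mathbb E|w|^2\le N^{1-c}$.

**Step 4: the random reservoir realizes the mixture.** Expand $x(\lambda,\xi)$ in the orthonormal Legendre polynomials $p_\nu(\xi)$ of the cube. By the holomorphy in Step 1, the coefficients are $O(e^{-c|\nu|})$, uniformly. The $p_\nu$ and their derivatives of any fixed order grow at most polynomially in $|\nu|$ on the cube. Hence
$$\mathsf p(\xi)=\sum_{|\nu|\le\ln^2N}(\mathcal Dp_\nu)\,p_\nu(\xi)$$
satisfies
$$\mathbb E\,\mathsf p^2\le(\ln N)^C,\qquad\mathbb E_\xi[\mathsf p\,x]=\mathcal Dx+O(e^{-c\ln^2N}).$$
Put $\mathsf w=w\,\mathsf p/c_a$. Since $1/c_a\le C(\ln N)^{2n-1}$, we obtain, with a smaller $c$,
$$\mathbb E[\mathsf wx]=z_\psi+o(1),\qquad\mathbb E|\mathsf w|^2\le N^{1-c}.$$

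We finish with Maurey's sampling argument (see Barron, 1993). Give each of the $N'=\lfloor N/4n\rfloor$ circuits the readout weight $\mathsf w/N'$, evaluated at its own parameters. The readout has mean $\mathbb E[\mathsf wx]$. Its variance over the choice of circuits, plus its expected noise penalty, is at most
$$(C+\sigma^2)\,\mathbb E|\mathsf w|^2/N'\to0 .$$
Taking real parts of the weights cannot increase the objective in (1). By Markov's inequality, Lemma 3(b) and (15),
$$m_n(\Lambda T)\ge\Phi_n(T)-2\varepsilon$$
with probability tending to one. This is the lower bound in (5).

By Fubini's theorem and bounded convergence, the expected volume of
$$\{T:\Phi_n(T)>1-\epsilon\ge m_n(\Lambda T)\}$$
tends to zero. This gives the lower bound in (6). For a prescribed $\delta$, take $a=\min\{1/100,\delta/20\}$.

If $a\to0$, the upper bounds of Section IV eventually apply for every $\theta<\theta_Q$. Letting $\theta\uparrow\theta_Q$ gives the stated limits. ∎

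### VII. Proof of the Bound Beyond Weak Drive

Put $U=1+\|F\|_2$. Here $K=\chi\Omega$, and $f$, $j$ and $\eta$ lie in the range of $\Omega$. Pairing the second equation in (2) with $j$ gives $\|j\|_2\le2U$, and hence $\|\eta\|_2\le2U$. The variable $y=\eta-\frac\chi2\Omega\eta^2$ obeys
$$\dot y=\alpha(f+\eta-2y).$$

Multiply the vector field by a complex number $\zeta$ during the $k$th gap, and leave it unchanged at other times. Denote the resulting solution by $\tilde\eta,\tilde y$, and its difference from the original solution by $\Delta\eta,\Delta y$.

As long as $\|\Delta\eta\|_2\le h/2$, we have $\mathrm{Re}(1-\chi\tilde\eta_e)\ge(1+h)/2$. The current equation is then solvable, and the vector field is holomorphic. Pairing
$$\Delta y=\Omega\big[(1-\tfrac\chi2(\eta+\tilde\eta))\Delta\eta\big]$$
with $\Delta\eta$ gives $\|\Delta\eta\|_2\le2\|\Delta y\|_2/(1+h)$. Also,
$$\|f+\tilde\eta-2\tilde y\|_2=\|f-\Omega((1-\chi\tilde\eta)\tilde\eta)\|_2\le5U .$$
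It follows that
$$\frac d{dt}\|\Delta y\|_2\le\alpha\big(-h\|\Delta y\|_2+5U|\zeta-1|\big).$$
For $|\zeta-1|\le\theta_0:=h^2/(25U)$, this keeps $\|\Delta\eta\|_2\le2h/5$. The solution thus exists up to time zero and is holomorphic in $\zeta$. The same estimate with $\zeta=1$ holds for any two real solutions from rest, which shows that the reservoir state is well defined.

By (10), $\|w\|_2\le1/\sigma$ and $|w_0|\le1+2U/\sigma$. The optimal readout applied to $\tilde\eta(0)$, which we call $\hat z_\zeta$, is therefore bounded by $A=3+5U/\sigma$.

Generate $X$ from a Poisson clock of rate $\nu$ and a transition kernel, and let $J$ count the ticks in the $k$th gap. For real $\zeta$, stretching this gap by $\zeta$ is equivalent to multiplying both the vector field and the clock rate by $\zeta$ within it. The Poisson likelihood ratio gives
$$G\big(d+(\zeta-1)d_ke_k\big)=\big\langle\hat z_\zeta\,z\,\zeta^Je^{-\nu d_k(\zeta-1)}\big\rangle .$$
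The right side is holomorphic for $|\zeta-1|<\theta_0$. Its modulus is at most
$$Ae^{\nu d_k(|\zeta|-\mathrm{Re}\,\zeta)}\le Ae^{\nu d_k|\zeta-1|^2}.$$

If the claim fails, there is a sequence with $m_n>1-\epsilon$ and $d_k/(U\ln A)\to\infty$ for some fixed $k$. Let
$$R=\min\{\theta_0d_k,\ \sqrt{d_k\ln A}\},$$
so that $R/\ln A\to\infty$. The function $r\mapsto G(d+re_k)$ is bounded by $A^{1+\nu}$ on the disc $|r|<R$, and by one on its real diameter.

In either half-disc, the harmonic measure of the semicircle seen from $r$ is $O(|r|/R)$. Since $\ln|G|$ is subharmonic,
$$\ln|G(d+re_k)|\le C|r|(\ln A)/R\to0 .$$
As in Section IV, every subsequential limit is constant, and Lemma 4 gives a contradiction.

Finally, bounded normalized sources give $\|F\|_2=O(\sqrt N)$, because $\Omega$ is an orthogonal projector. ∎

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39:930.

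Baumann, M., Stein, J., and Linnhoff-Popien, C. (2026). The fundamental memory ceiling of noisy quantum reservoirs. arXiv:2610.26228.

Boyd, S., Chua, L. O., and Desoer, C. A. (1984). Analytical foundations of Volterra series. *IMA J. Math. Control Inf.*, 1:243.

Caravelli, F., Traversa, F. L., and Di Ventra, M. (2017). Complex dynamics of memristive circuits: analytical results and universal slow relaxation. *Phys. Rev. E*, 95:022140.

Dambre, J., Verstraeten, D., Schrauwen, B., and Massar, S. (2012). Information processing capacity of dynamical systems. *Sci. Rep.*, 2:514.

Epstein, C. L. and Schotland, J. (2008). The bad truth about Laplace's transform. *SIAM Rev.*, 50:504.

Ganguli, S., Huh, D., and Sompolinsky, H. (2008). Memory traces in dynamical systems. *PNAS*, 105:18970.

Hermans, M. and Schrauwen, B. (2010). Memory in linear recurrent neural networks in continuous time. *Neural Networks*, 23:341.

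Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Jaeger, H. (2002). Short term memory in echo state networks. GMD Report 152.

McWhirter, J. G. and Pike, E. R. (1978). On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A*, 11:1729.

Osterwalder, K. and Schrader, R. (1973). Axioms for Euclidean Green's functions. *Commun. Math. Phys.*, 31:83.

Ran-Milo, Y., Lumbroso, E., Cohen-Karlik, E., Giryes, R., Globerson, A., and Cohen, N. (2024). Provable benefits of complex parameterizations for structured state space models. arXiv:2410.14067.

Rugh, W. J. (1981). *Nonlinear System Theory: The Volterra/Wiener Approach*. Johns Hopkins University Press.

Sheldon, F. C., Kolchinsky, A., and Caravelli, F. (2020). The computational capacity of LRC, memristive and hybrid reservoirs. arXiv:2009.00112.

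Takasu, S. and Aoyagi, T. (2025). Neuronal correlations shape the scaling behavior of memory capacity and nonlinear computational capability of reservoir recurrent neural networks. arXiv:2504.19657.

White, O. L., Lee, D. D., and Sompolinsky, H. (2004). Short-term memory in orthogonal neural networks. *Phys. Rev. Lett.*, 92:148102.
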